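# A Short Proof of Double Robustness for Outlier-Resistant Estimators of the Average Treatment Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse probability weighting (IPW) and doubly robust (DR) estimators can be made resistant to outliers by density power weighting. Harada and Fujisawa showed that a bias-corrected estimator of this kind, εDP-DR, remains doubly robust under heavy homogeneous contamination, up to the down-weighted contribution of the outliers. Their proof passes through a chain of bias calculations, one for each estimator and each working model. We replace the chain by one algebraic identity between random variables. Once the outliers are labeled, the estimating function is the score of the non-outliers, plus the weighted score of the outliers, plus a product of two conditionally independent factors. Each working model, when correct, centers one of the factors. The theorem follows with the same hypotheses and the same constant, and so do all the bias formulae, including those for covariate-dependent contamination.

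## 1 Introduction

The average treatment effect (ATE) is commonly estimated from observational data by inverse probability weighting (IPW) or by its doubly robust (DR) augmentation (Robins, Rotnitzky, and Zhao, 1994; Bang and Robins, 2005). The DR estimator uses a propensity score (PS) model and an outcome regression (OR) model, and only one of them needs to be correct. Both estimators average the observed outcomes, so a few gross errors can ruin them.

One remedy is to estimate a median instead (Firpo, 2007). Another is to weight each observation by a power of a density (Windham, 1995; Basu et al., 1998), which can keep the bias small even when outliers are numerous (Fujisawa and Eguchi, 2008; Fujisawa, 2013). Harada and Fujisawa (2024), hereafter HF, brought the second remedy to causal inference through three estimators: DP-IPW, DP-DR, and εDP-DR. Their main result, Theorem 6 in the arXiv numbering used throughout, states that εDP-DR has a negligible latent bias under homogeneous contamination if either working model is correct. Later work on outliers in causal inference, such as Uehara (2025) and Musambi and Fokoué (2026), concerns other estimators, and we know of no second proof of this theorem.

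HF first evaluate six expectations, according to the estimator, the correct model, and the presence of contamination (their Theorems 1–4). Two of these calculations are then to be repeated with the correction factor inserted (their Corollary 1). Finally, they expand the joint estimating equation for the target and nuisance parameters.

In this paper, we obtain all eight expectations from one identity, whose proof has no case distinctions. The idea is to remove the outliers from the estimating function *before* taking any expectation. What remains of εDP-DR is an ordinary DR estimating function, built on a score that is set to zero at every outlier. The main theorem then takes a few lines.

The ingredients are classical. Writing a DR estimating function as a full-data term plus a product is the usual argument for uncontaminated data (Lunceford and Davidian, 2004; Tsiatis, 2006), and the resulting product of errors is the mixed bias property studied by Rotnitzky, Smucler, and Robins (2021). Labeling outliers by a Bernoulli variable is a standard way to write the gross-error model of Huber (1964); see Alqallaf et al. (2009). HF themselves motivate their correction by noting that contamination shrinks the conditional mean of the score. Our contribution is to combine the labeling with the product form. The final mean value step is that of HF, without the nuisance coordinates.

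Section 2 fixes the setting. Section 3 states the identity and reads off the bias formulae. Section 4 states the main theorem, together with a complement on the uniformity of its constant. The whole proof of the main theorem is in Appendix A, and it uses no result of HF.

## 2 Preliminaries

### 2.1 Potential Outcome and Working Models

Let $Y$ be an outcome, $T\in\{0,1\}$ a treatment, and $X$ a confounder. The target is the mean $\mu^{(1)}$ of the potential outcome $Y^{(1)}$. The other arm is handled by exchanging the treatment labels, and the ATE is the difference of the two means.

We make the usual causal assumptions: $Y^{(1)}$ and $T$ are independent given $X$, the uncontaminated outcome equals $Y^{(1)}$ when $T=1$, and $P(T=1\mid X)$ is bounded away from zero. Let $g(y\mid x)$ be the conditional density of $Y^{(1)}$ and $f_1$ its marginal density.

Fix a PS model $\pi(x;\alpha)\in(0,1)$ and an OR model $q(y\mid x;\beta)$ for $g(y\mid x)$, and put

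$$
W=\frac{T}{\pi(X;\alpha)},\qquad r(X)=\mathbb E[W\mid X]=\frac{P(T=1\mid X)}{\pi(X;\alpha)}.
$$

The PS model is *correct* if $r=1$, and the OR model is *correct* if $q=g$. We often omit the argument $X$.

### 2.2 Contaminated Outcome

Contamination leaves the distribution of $(T,X)$ unchanged. Given $T=1$ and $X=x$, the observed outcome $Y$ has density

$$
(1-\varepsilon_1(x))\,g(y\mid x)+\varepsilon_1(x)\,\delta_1(y\mid x), \tag{1}
$$

where $\delta_1$ is the distribution of the outliers; point masses are allowed. The ratio $\varepsilon_1(x)$ need not be small, and we write $\bar\varepsilon_1=\mathbb E[\varepsilon_1(X)]$. The contamination is *homogeneous* if $\varepsilon_1$ and $\delta_1$ do not depend on $x$. Expectations involving the observed $Y$ are taken under (1).

### 2.3 Density Power Estimating Functions

For a weighting density $h$ and $\gamma>0$, define the score

$$
\psi_\mu(y)=h(y;\mu)^\gamma\,(y-\mu).
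$$

Let $m_\mu(x)$, $m^q_\mu(x)$, and $\xi_\mu(x)$ be the means of $\psi_\mu$ under $g(\cdot\mid x)$, $q(\cdot\mid x;\beta)$, and $\delta_1(\cdot\mid x)$, respectively. We drop the subscript when $\mu=\mu^{(1)}$. Put

$$
M(\mu)=\mathbb E[\psi_\mu(Y^{(1)})]=\mathbb E[m_\mu],\qquad \nu_1(\phi)=\mathbb E[\phi(X)\,\xi(X)].
$$

As in HF, both $h(\cdot;\mu^{(1)})$ and $f_1$ are symmetric about $\mu^{(1)}$. The function $\psi_{\mu^{(1)}}f_1$ is then odd about $\mu^{(1)}$, so

$$
M(\mu^{(1)})=\mathbb E[m]=0. \tag{2}
$$

Assumption 1 of HF says that the outliers are remote enough for $\xi\approx0$, and hence $\nu_1(\phi)\approx0$ for bounded $\phi$. Our statements are exact, so this assumption serves only to interpret them.

The three estimators are roots of sample averages of

$$
\Psi_e(\mu)=W\psi_\mu(Y)-(W-1)(1-e)\,m^q_\mu(X), \tag{3}
$$

with the unknown nuisance parameters replaced by estimates. The choice $e=1$ gives DP-IPW, $e=0$ gives DP-DR, and $e=\bar\varepsilon_1$ gives εDP-DR.

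Like HF, we take the integrals involved to converge absolutely. Explicitly, $(1+r)\int|\psi_\mu|g\,dy$, $(1+r)|m^q_\mu|$, and $\varepsilon_1r\int|\psi_\mu|\delta_1\,dy$ have finite means at the values of $\mu$ considered. This is automatic if $h$ is Gaussian and $\pi$ is bounded away from zero.

## 3 Bias of the Estimating Equations

The following formula requires neither symmetry nor a correct model.

**Theorem 1.** *Under the contamination (1), for every $\mu$ and $e$,*

$$
\mathbb E[\Psi_e(\mu)]
=\mathbb E[(1-\varepsilon_1)m_\mu]
+\mathbb E[\varepsilon_1r\,\xi_\mu]
+\mathbb E\big[(r-1)\{(1-\varepsilon_1)m_\mu-(1-e)m^q_\mu\}\big]. \tag{4}
$$

The three terms come from the non-outliers, the outliers, and the errors of the working models. The proof is in Appendix A.1.

### 3.1 IPW-type Estimator

DP-IPW relies on the PS model. When that model is correct, the value of $e$ plays no role, so one statement covers all three estimators.

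**Corollary 1.** *If the PS model is correct, then for every $e$,*

$$
\mathbb E[\Psi_e(\mu^{(1)})]=-\mathbb E[\varepsilon_1m]+\nu_1(\varepsilon_1).
$$

*The first term is zero if $\varepsilon_1$ is constant.*

*Proof.* Put $r=1$ in (4) and use (2). ∎

### 3.2 DR-type Estimator

For DP-DR and εDP-DR, it remains to consider a correct OR model.

**Corollary 2.** *If the OR model is correct, then for every $e$,*

$$
\mathbb E[\Psi_e(\mu^{(1)})]=\mathbb E[(e-\varepsilon_1)\,r\,m]+\nu_1(\varepsilon_1r).
$$

*The first term is zero if $\varepsilon_1$ is constant and $e=\varepsilon_1$.*

*Proof.* With $m^q=m$, the first and third integrands in (4) add up to $(1-e)m+(e-\varepsilon_1)rm$. Now use (2). ∎

**Remark.** One could apply the classical product formula directly to the observed score $\psi_\mu(Y)$. The regression of that score contains $\varepsilon_1\xi_\mu$, however, so the product need not vanish when the OR model is correct. We apply it instead to the score set to zero at every outlier, whose regression is exactly $(1-\varepsilon_1)m_\mu$. For constant $\varepsilon_1$ and $q=g$, εDP-DR specifies this regression correctly, whereas DP-DR omits the factor $1-\varepsilon_1$.

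### 3.3 Summary

Table 1 shows that the two corollaries contain Theorems 1–4 and Corollary 1 of HF.

| Result of HF | Estimator | Correct model | $\mathbb E[\Psi_e(\mu^{(1)})]$ |
|---|---|---|---|
| Theorem 1 ($\varepsilon_1=0$) | DP-IPW | PS | $0$ |
| Theorem 3 ($\varepsilon_1=0$) | DP-DR | PS or OR | $0$ |
| Theorems 2, 4; Corollary 1 | all three | PS | $-\mathbb E[\varepsilon_1m]+\nu_1(\varepsilon_1)$ |
| Theorem 4 | DP-DR | OR | $-\mathbb E[\varepsilon_1rm]+\nu_1(\varepsilon_1r)$ |
| Corollary 1 | εDP-DR | OR | $\mathbb E[(\bar\varepsilon_1-\varepsilon_1)rm]+\nu_1(\varepsilon_1r)$ |

Table 1: The bias formulae of HF as special cases of (4). Both $\varepsilon_1$ and $\delta_1$ may depend on $X$.

## 4 Asymptotic Bias

We now turn from the εDP-DR estimating equation to its root. Let $\varepsilon_1$ be constant and known, and fix $(\alpha,\beta)$ at the limits $(\alpha^*,\beta^*)$ of their estimators. Write

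$$
F(\mu)=\mathbb E[\Psi_{\varepsilon_1}(\mu)],\qquad J(\mu)=F'(\mu).
$$

The main theorem concerns a population root $\mu^*$ of $F$. Convergence of sample roots to $\mu^*$ is a separate matter of general M-estimation theory, which HF quote as their Theorem 5 from van der Vaart (2000, Chap. 5). We neither use nor reprove it.

HF state their hypothesis in terms of $\mathbf J^{\tilde g}_{11}=\mathbb E[\partial\Psi_{\varepsilon_1}/\partial\mu]$ on the segment from $(\mu^*,\alpha^*,\beta^*)$ to $(\mu^{(1)},\alpha^*,\beta^*)$. As in their Taylor expansion, differentiation and expectation are understood to commute on this segment, so that $\mathbf J^{\tilde g}_{11}(\mu,\alpha^*,\beta^*)=J(\mu)$.

**Theorem 2 (HF, Theorem 6).** *Let $\varepsilon_1$ be constant, and let either the PS or the OR model be correct. Put $\phi=\varepsilon_1r$, which equals $\varepsilon_1$ in the PS-correct case. Suppose that $F(\mu^*)=0$ and that $J$ exists and is nonzero on the closed interval $I$ with endpoints $\mu^*$ and $\mu^{(1)}$. Then, for some $\mu^\dagger\in I$,*

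$$
\mu^*=\mu^{(1)}-\frac{\nu_1(\phi)}{J(\mu^\dagger)}. \tag{5}
$$

Equation (5) is what HF prove and abbreviate as $\mu^*=\mu^{(1)}+\mathcal O(\nu_1(\phi))$. For continuous $J$, it gives $|\mu^*-\mu^{(1)}|\le|\nu_1(\phi)|/\min_I|J|$. The outlier distribution may still depend on $X$.

The proof, in Appendix A.2, identifies the whole population equation:

$$
F(\mu)=(1-\varepsilon_1)M(\mu)+\mathbb E[\phi\,\xi_\mu]. \tag{6}
$$

Under homogeneous contamination, the right-hand side is $\int\psi_\mu\{(1-\varepsilon_1)f_1+\varepsilon_1\mathbb E[r]\,\delta_1\}\,dy$. The causal problem therefore has the same population roots as a one-sample location problem. A wrong PS model enters only through the number $\mathbb E[r]$, and a wrong OR model does not enter at all.

The constant in (5) depends on the outliers, and the existence of a suitable root is assumed. Equation (6) settles both points for the Gaussian weight. This complement is not needed for Theorem 2.

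**Theorem 3.** *Let $\varepsilon_1<1$ be constant, let either model be correct, and let $\mathbb E[r]<\infty$. Let $h$ be Gaussian with a fixed variance, and suppose that $M'(\mu^{(1)})\ne0$. Then there is a $d>0$, not depending on $\delta_1$ or $q$, with the following property. If every $\delta_1(\cdot\mid x)$ gives mass at most $1/d$ to $[\mu^{(1)}-d,\mu^{(1)}+d]$, then exactly one root $\mu^*$ satisfies the hypothesis of Theorem 2, and*

$$
|\mu^*-\mu^{(1)}|\le\frac{2\,|\nu_1(\phi)|}{(1-\varepsilon_1)\,|M'(\mu^{(1)})|}.
$$

The condition on $M'$ involves only the uncontaminated distribution. It holds, for example, if $Y^{(1)}$ is Gaussian with variance $\tau^2$, since integration by parts gives

$$
M'(\mu^{(1)})=-\tau^{-2}\,\mathbb E\big[h(Y^{(1)};\mu^{(1)})^\gamma(Y^{(1)}-\mu^{(1)})^2\big]<0.
$$

Theorem 3 is proved in Appendix B.

## Appendix A Proofs for Double Robustness

### A.1 Proof of Theorem 1

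Given $X$, draw a label $B\sim\mathrm{Bernoulli}(\varepsilon_1(X))$ and an outlier $Z\sim\delta_1(\cdot\mid X)$, independently of each other and of $(T,Y^{(1)})$. By unconfoundedness, $T$, $Y^{(1)}$, $B$, and $Z$ are independent given $X$. The variable $(1-B)Y^{(1)}+BZ$ thus has the conditional density (1). Since (3) involves $Y$ only when $T=1$, we may take $Y$ to be this variable.

Put $U=(1-B)\psi_\mu(Y^{(1)})$. Then $\psi_\mu(Y)=U+B\psi_\mu(Z)$, and (3) rearranges to

$$
\Psi_e(\mu)=U+WB\,\psi_\mu(Z)+(W-1)\{U-(1-e)m^q_\mu\}. \tag{A1}
$$

Given $X$, the factors of each product in (A1) are independent, and $U$, $W$, $B$, and $\psi_\mu(Z)$ have means $(1-\varepsilon_1)m_\mu$, $r$, $\varepsilon_1$, and $\xi_\mu$. Hence the expectations of the three terms of (A1) are the three terms of (4). ∎

### A.2 Proof of Theorem 2

For $e=\varepsilon_1$, the last term of (4) is $(1-\varepsilon_1)\,\mathbb E[(r-1)(m_\mu-m^q_\mu)]$. It is zero if either model is correct, which proves (6). By (2), it follows that $F(\mu^{(1)})=\nu_1(\phi)$. The mean value theorem now gives a $\mu^\dagger\in I$ with

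$$
0=F(\mu^*)=\nu_1(\phi)+J(\mu^\dagger)(\mu^*-\mu^{(1)}).
$$

Dividing by $J(\mu^\dagger)\ne0$ yields (5). ∎

## Appendix B Proof for the Uniform Bound

### B.1 Proof of Theorem 3

For the Gaussian weight, $\psi_\mu(y)=\psi_0(y-\mu)$, where $\psi_0$ and $\psi_0'$ are continuous and vanish at infinity. Put $k=|\psi_0|+|\psi_0'|$ and $D(\mu)=\mathbb E[\phi\,\xi_\mu]$. By dominated convergence, $M$ and $D$ are continuously differentiable on $\mathbb R$. By (6), $F=(1-\varepsilon_1)M+D$.

Let $\kappa=(1-\varepsilon_1)|M'(\mu^{(1)})|/2$. Choose $a>0$ such that $(1-\varepsilon_1)|M'|\ge3\kappa/2$ on $N=[\mu^{(1)}-a,\mu^{(1)}+a]$. For $d>a$ and $\mu\in N$, splitting the outliers at distance $d$ from $\mu^{(1)}$ gives

$$
|D(\mu)|+|D'(\mu)|\le\varepsilon_1\mathbb E[r]\left\{\frac{\sup k}{d}+\sup_{|u|\ge d-a}k(u)\right\}.
$$

The right-hand side does not involve $\delta_1$ or $q$, and it tends to zero as $d\to\infty$. Fix $d$ so that it is at most $\kappa\min(a,1/2)$. Then

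$$
|F'|\ge\kappa\ \text{ on }N,\qquad |F(\mu^{(1)})|=|\nu_1(\phi)|\le\kappa a.
$$

Being continuous, $F'$ has a constant sign on $N$. Therefore $F$ is nonnegative at one of the points $\mu^{(1)}\pm|\nu_1(\phi)|/\kappa$ and nonpositive at the other, so it has a root $\mu^*$ between them. This root lies in $N$, satisfies the hypothesis of Theorem 2, and obeys the stated bound.

If a second root satisfied that hypothesis, $F'$ would be nonzero on the union of the two intervals joining $\mu^{(1)}$ to the roots. This union is an interval containing both roots, which contradicts Rolle's theorem. ∎
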